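\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{mathtools, amssymb, amsthm, enumitem}
\usepackage[boxed,vlined]{algorithm2e}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\Cl}{\mathcal{C}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\opt}{\mathsf{opt}}
\newcommand{\Test}{\mathsf{Test}}
\newcommand{\eps}{\epsilon}
\newcommand{\x}{\mathbf{x}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\uu}{\mathbf{u}}
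\newcommand{\vv}{\mathbf{v}}
\newcommand{\Djoint}{D_{\mathcal{XY}}}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\sign}{sign}
\DeclarePairedDelimiter{\inn}{\langle}{\rangle}
\DeclarePairedDelimiter{\norm}{\|}{\|}

\title{A Perceptron Tester-Learner for Halfspaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorems of Gollakota, Klivans, Stavropoulos and Vasilyan~\cite{GKSV23a} on testably learning origin-centered halfspaces. For every isotropic strongly log-concave target distribution, one polynomial-time algorithm reaches error $\opt+\eps$ under Massart noise and $O(\opt)+\eps$ under adversarial noise. This includes all the guarantees of their main theorems and matches their later improvement~\cite{GKSV23b} for these distributions.

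Earlier proofs use moment matching or a sum-of-squares program, together with nonconvex optimization or phases of localization. Our algorithm is a single run of a perceptron. At step $t$ it adds the signed average of the examples within distance $1/\sqrt t$ of its hyperplane, after checking one count and three eigenvalues. Soundness needs only the usual perceptron induction and the inequalities of H\"older and Hoeffding. Completeness needs two classical facts about log-concave densities.
\end{abstract}

\section{Introduction}

Efficient algorithms that compete with the best halfspace on noisy data make assumptions about the distribution of the examples, and a user can rarely verify those assumptions. The testable learning model of Rubinfeld and Vasilyan~\cite{RV23} moves this burden to the algorithm. A tester-learner may reject its input, but it must accept when the marginal is a prescribed target $D^*$, and any hypothesis it outputs must be nearly optimal whatever the marginal is.

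Gollakota, Klivans, Stavropoulos and Vasilyan~\cite{GKSV23a} showed that halfspaces have fully polynomial-time tester-learners. The question here is how little is needed to prove this.

\paragraph{Our contributions}
We give an elementary proof of the following two theorems. In both, $\Cl$ is the class of origin-centered halfspaces in $\R^d$ and $D^*$ is any isotropic strongly log-concave distribution.

\begin{theorem}[Formally stated as Theorem~\ref{thm:massart}]\label{thm:intro-massart}
Under Massart noise of rate at most $\eta<1/2$, there is a tester-learner for $\Cl$ with respect to $D^*$ that has error $\opt+\eps$ and uses $\poly(d,\frac1\eps,\frac1{1-2\eta})$ time and samples.
\end{theorem}

\begin{theorem}[Formally stated as Theorem~\ref{thm:agnostic}]\label{thm:intro-agnostic}
Under arbitrary labels, there is a tester-learner for $\Cl$ with respect to $D^*$ that has error $O(\opt)+\eps$ and uses $\poly(d,\frac1\eps)$ time and samples.
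\end{theorem}

Theorem~\ref{thm:intro-massart} is the first main theorem of~\cite{GKSV23a}. Theorem~\ref{thm:intro-agnostic} implies the second, which gives $O(\opt)+\eps$ for the Gaussian, and $\widetilde O(\opt)+\eps$ in quasipolynomial time for the other targets. The stronger form above was first proved in~\cite{GKSV23b}. Our contribution is the proof.

\paragraph{Our techniques}
The simplest earlier proof we know that covers both theorems is that of~\cite{GKSV23b}. Like the original, it builds a smooth surrogate loss, invokes a convergence theorem for nonconvex projected SGD, and analyzes the gradient over regions of a plane to show that stationary points are good. The anticoncentration that this analysis needs is certified by a sum-of-squares program, using a theorem of~\cite{KS17}. In the agnostic case the whole procedure is repeated over a grid of scales.

We use none of these steps. The perceptron induction (Proposition~\ref{prop:perceptron}) replaces the surrogate loss and the convergence theorem. It applies at all scales in a single run, so there is no grid. The quantity it controls is a first absolute moment, so H\"older's inequality replaces the planar analysis. An eigenvalue computation replaces the semidefinite program. We cite no result from learning theory in the proofs, and since every step draws fresh examples, we do not need uniform convergence either.

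\subsection{Related work}

The first tester-learners for halfspaces reach error $\opt+\eps$ in time $d^{\poly(1/\eps)}$ by matching moments~\cite{RV23,GKK23}. The algorithm of~\cite{GKSV23a} applies the fooling theorem of~\cite{GKK23} inside a band and combines it with the nonconvex SGD method of~\cite{DKTZ20a,DKTZ20b}. Independently,~\cite{DKKLZ23} obtained $O(\opt)+\eps$ for the Gaussian using moment matching and iterated soft localization. Later work tests the noise model itself~\cite{GKSV25} and treats Massart halfspaces that are not origin-centered~\cite{DIKL26}.

Our tests are adapted from~\cite{GKSV23b}. That paper introduced the use of second and fourth moments in a band in place of moment matching. It also merged the strip-by-strip disagreement tests of~\cite{GKSV23a,DKKLZ23} into a single weighted second-moment matrix, of which our test~\ref{t2} is a version. Bounding fourth moments through a Poincar\'e inequality comes from~\cite{KS17}, and our test~\ref{t4} checks that inequality's consequence for quadratic forms directly. Deducing a lower bound on a first moment from second and fourth moments is classical; see~\cite{Ber97}.

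Our learner comes from the literature on localization~\cite{ABL17}, in particular its perceptron and online gradient versions~\cite{YZ17,ZSA20,ZL21,She21,DKTZ22}. The closest is the algorithm of Zhang and Li~\cite{ZL21}. Building on~\cite{ZSA20}, they update along $y\x$ for examples in a band and use a regret bound to control essentially the same first moment as we do. Shen~\cite{She21} analyzes a related update under adversarial noise. Both assume a well-behaved marginal, and both run an initialization followed by phases with shrinking constraint sets. To our knowledge, two things here are new: the use of this type of argument for testable learning, and the single unprojected run with widths $1/\sqrt t$. The analysis of that run follows Novikoff~\cite{Nov62}.

\subsection{Technical overview}

Let $\w^*$ be an optimal unit vector, $\w$ the current direction, and $B$ the band $|\inn{\w,\x}|\le\sigma$. Let $\g$ be the average of $y\x$ over the examples in $B$. Whatever the labels are, $\inn{\g,\w}\le\sigma$. Adding $\g$ to the iterate therefore barely lengthens it, and with $\sigma=1/\sqrt t$ the iterate has length $O(\sqrt t)$ at time $t$. Its inner product with $\w^*$ can grow no faster. So every window of times $[m,2m)$ contains a step with $\inn{\g,\w^*}\le O(\sigma)$.

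Without noise, $\inn{\g,\w^*}$ is exactly the average of $|\inn{\w^*,\x}|$ over the band. The tests certify that this average is comparable, up to $O(\sigma)$, to the distance from $\w^*$ to the line through $\w$. Hence one of $\pm\w$ is within $O(\sigma)$ of $\w^*$. The tests also certify that two such halfspaces disagree on only an $O(\sigma)$ fraction of the sample.

Massart noise shrinks $\inn{\g,\w^*}$ by a factor no worse than $1-2\eta$, so we take the last window. Adversarial noise is harmless while it affects only a small constant fraction of the band, so we take a window in which $\sigma$ is a large constant multiple of $\opt$. The window is chosen only in the analysis.

\section{Preliminaries}

\paragraph{Notation and setup}
Examples $(\x,y)\in\R^d\times\{\pm1\}$ are drawn independently from an unknown distribution $\Djoint$. For a unit vector $\w$ let $h_\w(\x)=\sign\inn{\w,\x}$, with $\sign 0=1$, and let $\Cl$ be the class of these functions. We assume $d\ge2$, since for $d=1$ one simply compares the two halfspaces on a sample. Put $\err(\w)=\pr[h_\w(\x)\ne y]$ and $\opt=\inf_\w\err(\w)$. A subscript $S$, as in $\E_S$ or $\err_S$, refers to the uniform distribution on a sample $S$. We measure disagreement up to sign:
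\[
\Delta_S(\w,\uu)=\min_{\w'\in\{\w,-\w\}}\pr_S[h_{\w'}(\x)\ne h_\uu(\x)].
\]
The Euclidean and Frobenius norms are $\norm{\cdot}$ and $\norm{\cdot}_F$. Running time counts operations on real numbers.

The labels have \emph{Massart noise} of rate at most $\eta<1/2$ if some unit vector $\w^*$ satisfies $\pr[y\ne h_{\w^*}(\x)\mid\x]\le\eta$ for all $\x$. In that case $\err(\w^*)=\opt$. In the \emph{agnostic} setting nothing is assumed about the labels.

\begin{definition}[Testable learning, \cite{RV23,GKSV23a}]
An algorithm that either rejects or outputs a hypothesis \emph{testably learns} $\Cl$ with respect to $D^*$, with error $\psi(\opt)+\eps$ and failure probability $\delta$, if the following hold for every $\Djoint$.
\begin{enumerate}[label=(\alph*)]
\item (Soundness.) The probability that it outputs a hypothesis with error above $\psi(\opt)+\eps$ is at most $\delta$.
\item (Completeness.) If the marginal of $\x$ is $D^*$, the probability that it rejects is at most $\delta$.
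\end{enumerate}
In the Massart setting, $\Djoint$ ranges over distributions with Massart labels and an arbitrary marginal.
\end{definition}

\begin{definition}[Strongly log-concave distribution, see \cite{SW14}]
A distribution is \emph{strongly log-concave with parameter $\kappa$} if it has density $r(\x)e^{-\norm{\x}^2/(2\kappa^2)}$ for a log-concave function $r\ge0$. It is \emph{isotropic} if it has mean $0$ and covariance $I$.
\end{definition}

The class grows with $\kappa$, so we take $\kappa\ge1$. The standard Gaussian has $\kappa=1$. As in~\cite{GKSV23a}, $\kappa$ is regarded as a constant in the theorem statements. In the proofs, $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ hide absolute constants only. We use two classical facts, both only for completeness.

\begin{fact}[Planar marginals, \cite{LV07,KLT09}]\label{fact:planar}
There is an absolute constant $c\in(0,1)$ with the following property. If $\x$ is isotropic and log-concave and $\w,\vv$ are orthonormal, then the density $q$ of $(\inn{\w,\x},\inn{\vv,\x})$ satisfies $q(a,b)\le c^{-1}e^{-c(|a|+|b|)}$ on $\R^2$ and $q(a,b)\ge c$ on $[-c,c]^2$.
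\end{fact}

\begin{fact}[Brascamp--Lieb inequality, \cite{BL76}; see also {\cite[Prop.~10.1]{SW14}}]\label{fact:bl}
If $\x$ is strongly log-concave with parameter $\kappa$, not necessarily isotropic, then $\Var f(\x)\le\kappa^2\,\E\norm{\nabla f(\x)}^2$ for every polynomial $f$.
\end{fact}

\section{Testing properties of a sample near a hyperplane}\label{sec:testing}

Fix a threshold $K\ge2$. Given a sample $S$, a unit vector $\w$ and a width $\sigma\in(0,1]$, let $B=\{\x:|\inn{\w,\x}|\le\sigma\}$, and let $S_B$ consist of the examples of $S$ with $\x\in B$. The tester $\Test(S,\w,\sigma)$ accepts if all of the following hold.
\begin{enumerate}[label=(T\arabic*),leftmargin=3.5em]
\item\label{t1} $\sigma/K\le|S_B|/|S|\le K\sigma$.
\item\label{t2} $\displaystyle\E_S\Big[\frac{\inn{\uu,\x}^2}{\max(\sigma,|\inn{\w,\x}|)^2}\Big]\le\frac K\sigma\norm{\uu}^2$ for all $\uu\in\R^d$.
\item\label{t3} $\E_{S_B}[\inn{\vv,\x}^2]\ge\norm{\vv}^2/K$ for all $\vv\perp\w$.
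\item\label{t4} $\Var_{S_B}(\x^\top A\x)\le K\norm{A}_F^2$ for all $A\in\R^{d\times d}$.
\end{enumerate}
The left sides of \ref{t2}--\ref{t4} are explicit quadratic forms in $\uu$, $\vv$ and $A$. Each condition is thus a bound on an eigenvalue of a matrix of order at most $d^2$, and the tester runs in time $\poly(d,|S|)$. It does not read the labels of $S$.

The next proposition is deterministic and holds for any sample.

\begin{proposition}\label{prop:sound}
Suppose that $\Test(S,\w,\sigma)$ accepts. Let $\uu$ be any unit vector, and put $M_p=(\E_{S_B}|\inn{\uu,\x}|^p)^{1/p}$. Then
\begin{enumerate}[label=\textup{(\alph*)}]
\item $M_2\le K$;
\item $M_2\le K^2(M_1+2\sigma)$;
\item $\Delta_S(\w,\uu)\le K\sigma+2K^2(M_2+\sigma)^2/\sigma$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Keep only the points of $S_B$ in \ref{t2}. By \ref{t1}, this gives $\frac\sigma K\cdot\frac{M_2^2}{\sigma^2}\le\frac K\sigma$.

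(b) Let $\vv=\uu-\inn{\uu,\w}\w$ and $N_p=(\E_{S_B}|\inn{\vv,\x}|^p)^{1/p}$. On the band $|\inn{\uu-\vv,\x}|\le\sigma$, so $|M_p-N_p|\le\sigma$ for $p\ge1$. By \ref{t3}, $\norm{\vv}^2\le KN_2^2$. Taking $A=\vv\vv^\top$ in \ref{t4} then gives
\[
N_4^4\le N_2^4+K\norm{\vv}^4\le(1+K^3)N_2^4\le K^4N_2^4 .
\]
By H\"older's inequality, $N_2^3\le N_1N_4^2\le K^2N_1N_2^2$. Hence $N_2\le K^2N_1$, and $M_2\le K^2(M_1+\sigma)+\sigma$.

(c) Choose $\w'\in\{\w,-\w\}$ with $a=\inn{\uu,\w'}\ge0$. Then
\[
\norm{\uu-\w'}^2=2(1-a)\le2(1-a^2)=2\norm{\vv}^2\le2K(M_2+\sigma)^2 .
\]
If $h_{\w'}(\x)\ne h_\uu(\x)$, then $|\inn{\w,\x}|\le|\inn{\uu-\w',\x}|$. So for every $\x$,
\[
\ind\{h_{\w'}(\x)\ne h_\uu(\x)\}\le\ind\{\x\in B\}+\frac{\inn{\uu-\w',\x}^2}{\max(\sigma,|\inn{\w,\x}|)^2}.
\]
Average over $S$ and apply \ref{t1} and \ref{t2}.
\end{proof}

Samples from the target pass the test. This is a direct computation, given in Appendix~\ref{app:complete}.

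\begin{proposition}\label{prop:complete}
There is an absolute constant $C_0\ge2$ such that the following holds. Let $D^*$ be isotropic and strongly log-concave with parameter $\kappa$, and let $K=C_0\kappa^2$. Fix a unit vector $\w$ and $\sigma\in(0,1]$. If $S$ consists of $n\ge C_0d^4/\sigma^2$ independent examples with marginal $D^*$, then $\Test(S,\w,\sigma)$ accepts with probability at least $1/2$.
\end{proposition}

From now on $K=C_0\kappa^2$. The algorithm needs no other information about $D^*$.

\section{Testably learning halfspaces under Massart noise}

\begin{theorem}[Tester-Learner for Massart Noise]\label{thm:massart}
Let $D^*$ be an isotropic strongly log-concave distribution on $\R^d$, let $\eta<1/2$, and let $\eps,\delta\in(0,1)$. Under Massart noise of rate at most $\eta$, Algorithm~\ref{alg:main} with a suitable $T=O(\eps^{-2}(1-2\eta)^{-4})$ testably learns $\Cl$ with respect to $D^*$, with error $\opt+\eps$ and failure probability $\delta$. It uses $\poly(d,\frac1\eps,\frac1{1-2\eta},\log\frac1\delta)$ time and samples.
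\end{theorem}

\begin{algorithm}[ht]
\DontPrintSemicolon
\caption{Perceptron tester-learner}\label{alg:main}
\KwIn{Examples from $\Djoint$, a number of rounds $T$, a failure probability $\delta$}
\KwOut{A unit vector $\widehat\w$, or rejection}
Set $R=\lceil\log_2(T/\delta)\rceil$, $n=\lceil10Kd^4T^2R\rceil$ and $\z_1=0$.\;
\For{$t=1,\dots,T$}{
Let $\sigma_t=1/\sqrt t$ and $\w_t=\z_t/\norm{\z_t}$ (any unit vector if $\z_t=0$).\;
Draw fresh batches of $n$ examples until one, called $S_t$, passes $\Test(\cdot,\w_t,\sigma_t)$. If $R$ batches fail in this round, reject.\;
Let $\g_t$ be the average of $y\x$ over the examples in $S_t$ with $|\inn{\w_t,\x}|\le\sigma_t$.\;
Set $\z_{t+1}=\z_t+\g_t$.\;
}
Output $\widehat\w=s\w_t$, where $t\le T$ and $s\in\{\pm1\}$ minimize $\err_{S_t}(s\w_t)$.\;
\end{algorithm}

The algorithm draws at most $TR$ batches, so it uses $\poly(K,d,T,\log\frac1\delta)$ time and samples. The next two propositions make no assumption on the labels, and we use them again in Section~\ref{sec:agnostic}. The first is the entire convergence analysis.

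\begin{proposition}\label{prop:perceptron}
Suppose that Algorithm~\ref{alg:main} does not reject. For every unit vector $\uu$ and every integer $1\le m\le T/2$, some $t\in[m,2m)$ satisfies $\inn{\g_t,\uu}\le7K\sigma_t$.
\end{proposition}

\begin{proof}
Proposition~\ref{prop:sound}(a) bounds the inner product of $\g_t$ with any unit vector by $K$, so $\norm{\g_t}\le K$. By the definition of the band, $\inn{\g_t,\z_t}\le\norm{\z_t}/\sqrt t$. It follows by induction that $\norm{\z_t}\le2K\sqrt t$, because
\[
\norm{\z_{t+1}}^2=\norm{\z_t}^2+2\inn{\g_t,\z_t}+\norm{\g_t}^2\le4K^2t+4K+K^2\le4K^2(t+1).
\]
Therefore
\[
\frac1m\sum_{t=m}^{2m-1}\inn{\g_t,\uu}=\frac{\inn{\z_{2m}-\z_m,\uu}}m\le\frac{2K(\sqrt2+1)}{\sqrt m}\le\frac{7K}{\sqrt{2m}}.
\]
Some term is at most the average, and $\sigma_t\ge1/\sqrt{2m}$ throughout the window.
\end{proof}

The second handles sampling error. Our choice of $R$ ensures that
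\begin{equation}\label{eq:R}
12\,TR\,e^{-5R}\le T2^{-R}\le\delta .
\end{equation}

\begin{proposition}\label{prop:sampling}
\textup{(a)} If the marginal is $D^*$, Algorithm~\ref{alg:main} rejects with probability at most $\delta$.

\textup{(b)} Fix any $\Djoint$ and any unit vector $\w^*$. With probability at least $1-\delta/2$, either the algorithm rejects or, for all $t\le T$,
\begin{equation}\label{eq:select}
\err_{S_t}(\w^*)\le\err(\w^*)+\frac1{\sqrt T}
\quad\text{and}\quad
\err(\widehat\w)\le\err(\w^*)+\Delta_{S_t}(\w_t,\w^*)+\frac2{\sqrt T}.
\end{equation}
\end{proposition}

\begin{proof}
The vector $\w_t$ is determined before any batch of round $t$ is drawn. Since $n\ge C_0d^4/\sigma_t^2$, Proposition~\ref{prop:complete} shows that under $D^*$ each round rejects with probability at most $2^{-R}$. This proves (a).

For (b), consider any batch $S$ drawn in round $t$, accepted or not. By Hoeffding's inequality, $\err_S$ and $\err$ differ by at most $1/\sqrt T$ at each of $\w_t$, $-\w_t$ and $\w^*$, except with probability $6e^{-2n/T}\le6e^{-5R}$. By~\eqref{eq:R}, this holds for all batches with probability at least $1-\delta/2$. The first inequality follows. So does the second, because the empirical error of $\widehat\w$ on its own batch is at most $\min_s\err_{S_t}(s\w_t)\le\err_{S_t}(\w^*)+\Delta_{S_t}(\w_t,\w^*)$.
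\end{proof}

The Massart condition enters only through the following lemma.

\begin{lemma}\label{lem:massart}
Suppose the labels have Massart noise of rate at most $\eta$ with respect to $\w^*$. With probability at least $1-\delta/2$, every completed round satisfies
\[
\inn{\g_t,\w^*}\ge(1-2\eta)M_1-K\sigma_t,
\]
where $M_1$ is as in Proposition~\ref{prop:sound} for $(S_t,\w_t,\sigma_t)$ and $\uu=\w^*$.
\end{lemma}

\begin{proof}
Consider a batch $S$ of round $t$. Condition on all earlier batches and on the unlabeled points of $S$. These determine whether $S$ is accepted; suppose that it is. Then $\inn{\g_t,\w^*}$ is the average of $|S_B|\ge n\sigma_t/K$ independent variables $y\inn{\w^*,\x}$. Each takes the values $\pm|\inn{\w^*,\x}|$ and has mean at least $(1-2\eta)|\inn{\w^*,\x}|$. By Proposition~\ref{prop:sound}(a), their squares sum to at most $K^2|S_B|$. By Hoeffding's inequality, the claimed bound fails with probability at most
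\[
\exp\Big(-\frac{(K\sigma_t|S_B|)^2}{2K^2|S_B|}\Big)\le\exp\Big(-\frac{n\sigma_t^3}{2K}\Big)\le e^{-5R}.
\]
Take a union bound over the batches and use~\eqref{eq:R}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:massart}]
Completeness is Proposition~\ref{prop:sampling}(a). For soundness, let $\beta=1-2\eta$ and let $T$ be even. The events of Proposition~\ref{prop:sampling}(b) and Lemma~\ref{lem:massart} both hold with probability at least $1-\delta$. Assume that they do and that the algorithm does not reject.

Proposition~\ref{prop:perceptron} with $m=T/2$ gives a round with $\sigma_t\le\sqrt{2/T}$ and $\inn{\g_t,\w^*}\le7K\sigma_t$. In this round, Lemma~\ref{lem:massart} and parts (b) and (c) of Proposition~\ref{prop:sound} give, in turn,
\[
M_1\le8K\sigma_t/\beta,\qquad M_2\le9K^3\sigma_t/\beta,\qquad\Delta_{S_t}(\w_t,\w^*)=O(K^8\sigma_t/\beta^2).
\]
By~\eqref{eq:select}, $\err(\widehat\w)\le\opt+O(K^8\beta^{-2}T^{-1/2})$. This is at most $\opt+\eps$ when $T$ is a large enough multiple of $K^{16}\eps^{-2}\beta^{-4}$.
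\end{proof}

\section{Testably learning halfspaces under adversarial noise}\label{sec:agnostic}

\begin{theorem}[Tester-Learner for the Agnostic Setting]\label{thm:agnostic}
Let $D^*$ be an isotropic strongly log-concave distribution on $\R^d$, and let $\eps,\delta\in(0,1)$. Under arbitrary labels, Algorithm~\ref{alg:main} with a suitable $T=O(\eps^{-2})$ testably learns $\Cl$ with respect to $D^*$, with error $O(\opt)+\eps$ and failure probability $\delta$. It uses $\poly(d,\frac1\eps,\log\frac1\delta)$ time and samples.
\end{theorem}

This implies all three assertions of~\cite[Theorem~5.1]{GKSV23a}. Their bounds $O(\sqrt k\,\opt^{1-1/(k+1)})+\eps$ and $\widetilde O(\opt)+\eps$ are weaker and allow more time, and their Gaussian statement is the case $\kappa=1$.

Only Lemma~\ref{lem:massart} has to be replaced. As in~\cite{GKSV23a}, we bound the effect of the wrong labels by Cauchy--Schwarz.

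\begin{lemma}\label{lem:agnostic}
Suppose that $\Test(S,\w,\sigma)$ accepts, and that a unit vector $\uu$ satisfies $\E_{S_B}[y\inn{\uu,\x}]\le7K\sigma$ and $\err_S(\uu)\le\sigma/(16K^5)$. Then $\Delta_S(\w,\uu)=O(K^8\sigma)$.
\end{lemma}

\begin{proof}
By \ref{t1}, $h_\uu$ errs on at most a $1/(16K^4)$ fraction of $S_B$. With $M_p$ as in Proposition~\ref{prop:sound}, Cauchy--Schwarz gives
\[
7K\sigma\ge\E_{S_B}[y\inn{\uu,\x}]=M_1-2\,\E_{S_B}\big[|\inn{\uu,\x}|\,\ind\{y\ne h_\uu(\x)\}\big]\ge M_1-\frac{M_2}{2K^2}.
\]
Proposition~\ref{prop:sound}(b) now yields $M_2\le K^2(7K+2)\sigma+M_2/2$, so $M_2\le16K^3\sigma$. Apply Proposition~\ref{prop:sound}(c).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:agnostic}]
Completeness is again Proposition~\ref{prop:sampling}(a). For soundness, fix a unit vector $\w^*$ with $\err(\w^*)\le\opt+1/\sqrt T$. By Proposition~\ref{prop:sampling}(b), it suffices to bound $\err(\widehat\w)$ when the algorithm does not reject and~\eqref{eq:select} holds. Put
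\[
\alpha=16K^5\big(\opt+2/\sqrt T\big),
\]
so that $\err_{S_t}(\w^*)\le\alpha/(16K^5)$ for all $t$. We claim that $\err(\widehat\w)=O(K^8\alpha)$.

The claim is trivial if $\alpha>1/2$. Otherwise let $m=\lfloor1/(2\alpha^2)\rfloor$. Then $1/(4\alpha^2)\le m\le T/2$, and every $t\in[m,2m)$ has $\alpha\le\sigma_t\le2\alpha$. By Proposition~\ref{prop:perceptron}, one such $t$ has $\inn{\g_t,\w^*}\le7K\sigma_t$. Lemma~\ref{lem:agnostic} gives $\Delta_{S_t}(\w_t,\w^*)=O(K^8\alpha)$, and the claim follows from~\eqref{eq:select}.

Thus $\err(\widehat\w)\le O(K^{13})(\opt+1/\sqrt T)$. Take $T$ to be a large enough multiple of $K^{26}\eps^{-2}$.
\end{proof}

\appendix

\section{Proofs for Section~\ref{sec:testing}}\label{app:complete}

\begin{proof}[Proof of Proposition~\ref{prop:complete}]
Expectations without a subscript are over $D^*$. Let $\omega(a)=\sigma/\max(\sigma,|a|)^2$, so that $\int_\R\omega=4$. Let $\Sigma=\E[\x\x^\top\mid\x\in B]$, and view $\phi=\x\x^\top-\Sigma$ as a vector in $\R^{d^2}$. The four tests correspond to the statistics
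\[
F_1=\frac{\ind\{\x\in B\}}\sigma,\qquad F_2=\omega(\inn{\w,\x})\,\x\x^\top,\qquad F_3=F_1\,\x\x^\top,\qquad F_4=F_1\,\phi\phi^\top .
\]
We first show that, for all unit vectors $\vv\perp\w$,
\begin{equation}\label{eq:population}
\E F_1=\Theta(1),\qquad\E F_2\preceq O(1)\,I,\qquad\vv^\top(\E F_3)\vv=\Omega(1),\qquad\E F_4\preceq O(\kappa^2)\,I .
\end{equation}

Let $q$ be the density of $(a,b)=(\inn{\w,\x},\inn{\vv,\x})$. By Fact~\ref{fact:planar}, $q\ge c$ on the rectangle $|a|\le c\sigma$, $|b|\le c$. Integrating over this rectangle gives both lower bounds in~\eqref{eq:population}. The upper bound in Fact~\ref{fact:planar} gives
\[
\E\big[\omega(a)(1+a^2+b^2)\big]\le4\sup_a\int_\R(1+a^2+b^2)\,q(a,b)\,db=O(1).
\]
Since $F_1\le\omega(a)$, this bounds $\E F_1$. It also bounds $\E F_2$, because every unit vector $\uu$ lies in the span of $\w$ and some such $\vv$, and then $\inn{\uu,\x}^2\le a^2+b^2$. Since $F_3\preceq F_2$, we also get $\Sigma=\E F_3/\E F_1\preceq O(1)\,I$.

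The band is convex, so $D^*$ conditioned on $B$ is still strongly log-concave with parameter $\kappa$. By Fact~\ref{fact:bl},
\begin{equation}\label{eq:poincare}
\E\big[\inn{A,\phi}^2\mid B\big]=\Var(\x^\top A\x\mid B)\le\kappa^2\,\E\big[\norm{(A+A^\top)\x}^2\mid B\big]\le4\kappa^2\norm{\Sigma}_{\mathrm{op}}\norm{A}_F^2 .
\end{equation}
Multiplying by $\E F_1$ gives the last bound in~\eqref{eq:population}.

We now pass to the sample. Since $\norm{\Sigma}_F^2=O(d)$, each $F_i$ has Frobenius norm $O((d+\norm{\x}^4)/\sigma)$. By Fact~\ref{fact:planar}, $\E\norm{\x}^8\le d^3\sum_j\E x_j^8=O(d^4)$. Independence of the examples then gives
\[
\E\sum_{i=1}^4\norm{\E_SF_i-\E F_i}_F^2\le\frac1n\sum_{i=1}^4\E\norm{F_i}_F^2=O\Big(\frac{d^4}{n\sigma^2}\Big)=O(1/C_0).
\]
Take $C_0$ large. By Markov's inequality, with probability at least $1/2$ all of~\eqref{eq:population} holds with $\E_S$ in place of $\E$, and with the absolute constants changed by at most a factor of $2$.

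On this event, for large enough $C_0$, the first two bounds give \ref{t1} and \ref{t2}. The other two give \ref{t3} and \ref{t4}, because
\[
\E_{S_B}[\inn{\vv,\x}^2]=\frac{\vv^\top(\E_SF_3)\vv}{\E_SF_1}
\quad\text{and}\quad
\Var_{S_B}(\x^\top A\x)\le\E_{S_B}[\inn{A,\phi}^2]\le\frac{\norm{\E_SF_4}_{\mathrm{op}}}{\E_SF_1}\norm{A}_F^2 .
\]
Here we used that a variance is at most the mean square deviation from any constant.
\end{proof}

\begin{remark}
Strong log-concavity, as opposed to log-concavity, was used only in~\eqref{eq:poincare}. A recent preprint of Letwin~\cite[Theorem~1.2]{Let26} shows that $\Var(\z^\top A\z)\le8\norm{A}_F^2$ for every isotropic log-concave $\z$ and symmetric $A$. Conditioned on $B$, write $\x=\mathbf m+\Gamma^{1/2}\z$ with $\z$ isotropic, so that $\Sigma=\Gamma+\mathbf m\mathbf m^\top$. For symmetric $A$, which is the only case needed, the standard deviation of $\x^\top A\x$ is then at most
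\[
2\norm{\Gamma^{1/2}A\mathbf m}+\sqrt8\,\norm{\Gamma^{1/2}A\Gamma^{1/2}}_F\le5\norm{\Sigma}_{\mathrm{op}}\norm{A}_F .
\]
Granting that result, both theorems hold for every isotropic log-concave target, with an absolute constant $K$. The same class of targets is reached by combining~\cite{GKSV23b} with the announced proof of the KLS conjecture~\cite{BKL26}. Theorems~\ref{thm:massart} and~\ref{thm:agnostic} depend on neither preprint.
\end{remark}

\end{document}
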